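\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\hD}{\widehat{\mathcal{D}}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\TV}{\mathtt{TV}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Reg}{\alpha\text{-}R(T)}

\title{A Coupling Proof of the Semi-Bandit Regret Bound\\ for Monotone Stochastic Optimization}
\author{Claude}
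\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Agarwal, Ghuge, Nagarajan and Zhuo showed that an $\alpha$-approximation algorithm for any monotone stochastic problem yields a semi-bandit learning algorithm with $\alpha$-regret $\Ot(n(\sqrt{kT}+k))$, for $n$ random variables, support size $k$ and $T$ periods. Their proof, like the later ones, tracks the estimation error through an adaptive policy one probe at a time. {\em Can the bound be proved without such an analysis?} We show that it can. Before learning starts, we couple every future sample with a sample from the optimistic estimate that will be in use when it is drawn. A pair that disagrees can spoil only one period, so it suffices to count these pairs, and their number does not depend on the policies played. The proof uses only Hoeffding's inequality and gives $\alpha$-regret at most $4n\sqrt{(k+\ln (nT))T}+1$ for objectives in $[0,1]$. Separately, we give a short proof of the recent $\Ot(\sqrt{nkT})$ bound, which also covers censored feedback.
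\end{abstract}

\setcounter{tocdepth}{2}
{\small\tableofcontents}

\section{Introduction}\label{sec:intro}

In many stochastic optimization problems, a policy uncovers independent random variables one by one and uses what it has seen to decide what to do next. Algorithms for these problems usually take the distributions as input. Two examples follow.

\medskip\noindent
{\bf Series testing.} A machine works only if all of its $n$ parts do, and the parts fail independently. We pay to examine parts until we know whether the machine works, and want to pay as little as possible on average~\citep{Butterworth72}.

\medskip\noindent
{\bf Stochastic knapsack.} Each of $n$ jobs has a fixed reward and a random duration, which we learn by running the job. We want to maximize the expected reward of the jobs finished before a deadline~\citep{DGV08}.

\medskip
Now suppose that the distributions are unknown and the same instance is faced $T$ times. The learner gets data only on the parts it examines or the jobs it runs, and which ones these are is itself random. \citet{AGNZ} proved that $\Ot(\sqrt T)$ regret is nevertheless achievable for every \emph{monotone} problem, a class that includes both examples. This paper gives a simpler proof of their theorem.

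\subsection{Problem Setup}\label{sec:problem}

The model is that of \citet{AGNZ}.

\paragraph{Stochastic Optimization.}
Each item $i\in[n]$ has a random value $X_i\sim\calD_i$ in a known set $A_i$ of at most $k$ real numbers. The values are independent, with joint distribution $\bD=\calD_1\times\cdots\times\calD_n$. A \emph{policy} $\sigma$ is a decision tree. An internal node \emph{probes} an item and branches on its value, and no path probes an item twice. A realization $\bx\in\prod_iA_i$ leads to a leaf, and this leaf determines the objective value $f(\sigma,\bx)\in[0,f_{\max}]$. Write $f(\sigma|\bD)=\E_{\bx\sim\bD}[f(\sigma,\bx)]$, and let $\OPT(\bD)$ be the best value of $f(\sigma|\bD)$ over a fixed set of feasible policies.

Given any product distribution $\bE$ on $\prod_iA_i$, an \emph{$\alpha$-approximation algorithm} $\ALG$ returns a feasible policy $\sigma$ in polynomial time. Its guarantee is $f(\sigma|\bE)\le\alpha\,\OPT(\bE)$ for minimization ($\alpha\ge1$), and $f(\sigma|\bE)\ge\alpha\,\OPT(\bE)$ for maximization ($\alpha\le1$).

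\paragraph{The Online Semi-Bandit Setting.}
The learner knows everything except $\bD$. In period $t=1,\dots,T$ it chooses a feasible policy $\sigma^t$, which is run on a fresh realization $\bx^t\sim\bD$. Only the probed values are revealed. For minimization, the \emph{$\alpha$-regret} is
\[
\Reg=\E\Big[\sum_{t=1}^Tf(\sigma^t,\bx^t)\Big]-\alpha\,T\cdot\OPT(\bD).
\]
For maximization it is the negative of this expression.

\subsection{Main Result and Techniques}\label{sec:results}

A distribution $\calE$ \emph{dominates} $\calD$ if their cumulative distribution functions satisfy $F_\calE\le F_\calD$ everywhere. For product distributions, this is required in every coordinate.

\begin{definition}[Monotonicity]
A problem is \emph{up-monotone} if $\OPT(\bE)\le\OPT(\bD)$ whenever $\bE$ dominates $\bD$. It is \emph{down-monotone} if $\OPT(\bE)\ge\OPT(\bD)$ whenever $\bE$ dominates $\bD$.
\end{definition}

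\begin{theorem}\label{thm:main}
Every up-monotone or down-monotone problem with an $\alpha$-approximation algorithm has a polynomial time semi-bandit learning algorithm with
\[
\Reg\,\le\,\Big(4n\sqrt{(k+\ln(nT))\,T}+1\Big)f_{\max}.
\]
\end{theorem}

This implies Theorem~1.1 of \citet{AGNZ}, which gives $\Ot(n(\sqrt{kT}+k)f_{\max})$ under the same hypotheses.

\medskip\noindent
{\bf Technical Overview.}
We keep the optimistic approach of \citet{AGNZ}: shift each empirical distribution upward until it is likely to dominate the true one, and give the result $\bE^t$ to $\ALG$. If the values really came from $\bE^t$, monotonicity would leave nothing to prove. The difficulty is that they come from $\bD$.

The original proof handles this in two steps. A stability lemma bounds $f(\sigma^t|\bD)-f(\sigma^t|\bE^t)$ by a sum of estimation errors weighted by probing probabilities. It is proved by a hybrid argument with one hybrid for each node of the decision tree. A charging argument over the learner's decision paths then adds up these weighted errors.

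We need neither step. The estimate for item $i$ depends only on the samples of item $i$, and not on when they arrive. So the whole sequence of samples and estimates can be laid out in advance, as a deck of cards. The front of a card holds a true sample. The back holds a sample from the estimate built from the cards above it, coupled to equal the front as often as possible. Each probe of item $i$ draws one card from its deck.

In every period, the fronts of the $n$ top cards are distributed as $\bD$ and their backs as $\bE^t$. A policy behaves identically on the two unless it draws a card whose faces differ, and that card is then gone. Hence the price of learning is at most the number of such cards. This number is fixed before any policy is chosen, and its expectation is computed one deck at a time.

The estimate is also easier to analyze than in the original proof. One union bound over subsets of $A_i$ gives both dominance and accuracy, in place of the empirical Bernstein calculation. No initial exploration periods are needed.

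\subsection{Additional Results}

\citet{ZN26} and \citet{HKS26} recently improved the regret to $\Ot(\sqrt{nkT}f_{\max})$. In \S\ref{sec:sqrt} we give a short proof of this sharper bound too. That section is not used for Theorem~\ref{thm:main}. The argument also applies to \emph{censored feedback}, where a probe names an item $i$ and a threshold $a\in A_i$, and the tree branches only on $\min(X_i,a)$. As in \citet[\S4]{AGNZ}, the leaf still determines the objective value, and $\ALG$ returns trees of this kind.

\begin{theorem}\label{thm:sqrt}
Under the hypotheses of Theorem~\ref{thm:main}, with semi-bandit or censored feedback, there is a polynomial time learning algorithm with $\Reg\le 8\sqrt{nkT}\,\ln(2nkT^2)\,f_{\max}$.
\end{theorem}

For comparison, the censored feedback bound of \citet{AGNZ} is $\Ot(nk^{3/2}\sqrt T f_{\max})$.

\subsection{Related Work}

The closest work is \citet{AGNZ}. Its conference version \citep{AGN24} analyzes the estimate more simply, but obtains only $\Ot(nk\sqrt T)$ regret. Later papers improve the dependence on $n$ by refining the stability lemma. \citet{Liu25} do so for Pandora's box and prophet inequality. \citet{ZN26} treat all monotone problems. They combine the Hellinger chain rule of \citet{Jayram09}, the shifted distributions of \citet{GHTZ21} and the original charging argument. \citet{HG26} use similar tools for strongly monotone problems, and a variance argument for monotone problems of bounded variation. \citet{HKS26} use Bernstein confidence sets and the variance of continuation values, and also go beyond monotonicity. All these analyses bound the regret of a period in terms of the items likely to be probed in it. Bounds of this form appear earlier as the smoothness condition of \citet{WC17} for bandits with triggered arms.

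The ingredients in our proof of Theorem~\ref{thm:main} are standard. Optimism is familiar from the UCB algorithm \citep{ACF02}. Lowering an empirical distribution function by a constant is the rule of \citet{Chen16}, also used by \citet{AGNZ}, and we change only the constant. Drawing all samples in advance is the reward-stack model \citep[\S4.6]{LS20}. The union bound over subsets appears in \citet{Weissman03}. Our contribution is to couple each stack with a second, optimistic stack, so that a count replaces the stability and charging arguments.

In \S\ref{sec:sqrt} we describe a distribution by conditional survival probabilities, following \citet{KM58}. Related uses in learning are the optimistic Kaplan--Meier estimates of \citet{Ganchev10} and the reduction to binary arms of \citet{WCV24}. Hellinger confidence bounds for bandits appear in \citet{UCBoost18}. Lemma~\ref{lem:tree} is, up to constants, the binary case of the stability bound of \citet{ZN26} and \citet{HG26}. We prove it directly by telescoping squared continuation values, a device related to \citet{AOM17} and used by \citet{HG26} and \citet{HKS26}.

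\subsection{Preliminaries}\label{sec:prelim}

The total variation distance between distributions on a finite set $A$ is
\[
\TV(\calD,\calE)=\max_{B\subseteq A}\big(\calD(B)-\calE(B)\big)=1-\sum_{a\in A}\min\{\calD(a),\calE(a)\}.
\]
A \emph{maximal coupling} of $\calD$ and $\calE$ is a random pair $(X,Y)$ with $X\sim\calD$, $Y\sim\calE$ and $\Pr[X\ne Y]=\TV(\calD,\calE)$. To obtain one, put mass $\min\{\calD(a),\calE(a)\}$ on each pair $(a,a)$ and match the leftover masses in any fixed way. The only other tool we need is the following.

\begin{theorem}[\citealp{Hoeffding63}]\label{thm:hoeffding}
Let $\hp$ be the average of $m$ independent Bernoulli variables of mean $p$. For $p\le r\le1$,
\[
\Pr[\hp\ge r]\,\le\,e^{-m\,\kl(r,p)}\,\le\,e^{-2m(r-p)^2},
\qquad\text{where }\ \kl(r,p)=r\ln\tfrac rp+(1-r)\ln\tfrac{1-r}{1-p}.
\]
The same bounds hold for $\Pr[\hp\le r]$ when $0\le r\le p$.
\end{theorem}

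\section{The Online Framework}\label{sec:main}

We now prove Theorem~\ref{thm:main}. Scale so that $f_{\max}=1$. We take an up-monotone minimization problem and a deterministic $\ALG$, and cover the other cases in \S\ref{sec:other}.

\paragraph{The optimistic estimate.}
Let $L=k+\ln(nT)$ and $\epsilon_m=\sqrt{L/m}$. For $m\ge1$, let $\hD_{i,m}$ be the empirical distribution of the first $m$ samples of item $i$. Define $\calE_{i,m}$ by moving the lowest $\min\{\epsilon_m,1\}$ of its mass to the value $\max A_i$. That is,
\begin{equation}\label{eq:shift}
F_{\calE_{i,m}}(a)=\max\big\{F_{\hD_{i,m}}(a)-\epsilon_m,\,0\big\}\qquad\text{for all }a<\max A_i.
\end{equation}
Let $\calE_{i,0}$ be the point mass at $\max A_i$, which always dominates $\calD_i$.

\begin{lemma}\label{lem:estimate}
Suppose $\calE_{i,m}$ is built from $m\ge1$ independent samples of $\calD_i$. With probability at least $1-(nT)^{-2}$, it dominates $\calD_i$ and satisfies $\TV(\calD_i,\calE_{i,m})\le2\epsilon_m$.
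\end{lemma}

The proof is in \S\ref{sec:estimate}. The learner is Algorithm~\ref{alg:main}. Each period takes $O(nk)$ arithmetic operations and one call to $\ALG$.\footnote{To work with rational numbers, round $\epsilon_m$ up to a multiple of $1/m$. Likewise, round $q_c$ in \S\ref{sec:sqrt} up to a multiple of $1/T$. This affects only the constants in the regret bounds.}

\begin{algorithm}[ht]
\caption{Optimistic learner}\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State set $\bE^t=\calE_{1,m_1}\times\cdots\times\calE_{n,m_n}$, where $m_i$ counts the probes of item $i$ so far.
\State play $\sigma^t=\ALG(\bE^t)$ and record the values it reveals.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{The decks.}
For the analysis, we prepare $n$ independent decks, one per item. Deck $i$ has cards $m=0,\dots,T-1$, generated in order from the top. Each card has a \emph{front} and a \emph{back}. Given the $m$ cards above it, card $m$ is sampled from a maximal coupling of $\calD_i$ (front) and $\calE_{i,m}$ (back), where $\calE_{i,m}$ is built from the fronts of those $m$ cards. Each front has law $\calD_i$ whatever lies above it, so the fronts in deck $i$ are independent samples of $\calD_i$. Let
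\[
M=\text{the number of cards, over all decks, whose front and back differ.}
\]

Now run Algorithm~\ref{alg:main}, and answer each probe of item $i$ by drawing the top card of deck $i$ and showing its front. Drawn cards are discarded. Let $\bx^t$ and $\by^t$ be the vectors of fronts and backs of the $n$ top cards at the start of period $t$. The \emph{history} before period $t$ lists the cards drawn in earlier periods.

\begin{lemma}[Deck lemma]\label{lem:deck}
\leavevmode
\begin{enumerate}
\item[(a)] Given the history before period $t$, we have $\bx^t\sim\bD$ and $\by^t\sim\bE^t$.
\item[(b)] For every outcome of the decks, $\sum_{t=1}^T|f(\sigma^t,\bx^t)-f(\sigma^t,\by^t)|\le M$.
\end{enumerate}
\end{lemma}

We prove this in \S\ref{sec:deck}, after deriving the theorem from it.

\subsection{Completing the Proof of Theorem~\ref{thm:main}}\label{sec:complete}

By Lemma~\ref{lem:deck}(a), the policies, feedback and costs in this run have the same joint law as in the online problem. By Lemma~\ref{lem:deck}(b),
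\begin{equation}\label{eq:split}
\Reg\,\le\,\sum_{t=1}^T\Big(\E[f(\sigma^t,\by^t)]-\alpha\,\OPT(\bD)\Big)+\E[M].
\end{equation}

\paragraph{The cost on the backs.}
Given the history, $f(\sigma^t,\by^t)$ has mean $f(\sigma^t|\bE^t)$. If $\bE^t$ dominates $\bD$, this mean is at most $\alpha\,\OPT(\bE^t)\le\alpha\,\OPT(\bD)$. Otherwise it is at most $1$. The second case has probability at most $nT\cdot(nT)^{-2}\le1/T$, by Lemma~\ref{lem:estimate} and a union bound over all pairs $(i,m)$. So the sum in \eqref{eq:split} is at most $1$.

\paragraph{Counting the cards.}
For $m\ge1$, the faces of card $m$ in deck $i$ differ with probability $\E[\TV(\calD_i,\calE_{i,m})]\le2\epsilon_m+(nT)^{-2}$, again by Lemma~\ref{lem:estimate}. Since $\sum_{m=1}^{T}m^{-1/2}\le2\sqrt T-1$ and $L\ge1$,
\[
\E[M]\,\le\,n\Big(1+\sum_{m=1}^{T-1}\big(2\epsilon_m+(nT)^{-2}\big)\Big)
\,\le\,n\Big(2+2\sqrt L\,(2\sqrt T-1)\Big)\,\le\,4n\sqrt{LT}.
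\]
Hence $\Reg\le4n\sqrt{LT}+1$. \qed

\subsection{Proving the Deck Lemma}\label{sec:deck}

(a) Fix a history of positive probability, in which $m_i$ cards were drawn from deck $i$. The learner is deterministic and sees only cards that it draws. So this history occurs if and only if each deck $i$ begins with the $m_i$ cards listed for it. This is a separate condition on each of $n$ independent decks. Given the history, the next cards of the decks are therefore independent. By construction, the next card of deck $i$ has front distributed as $\calD_i$ and back distributed as $\calE_{i,m_i}$.

(b) Suppose that every card drawn in period $t$ has equal faces. Then $\by^t$ agrees with $\bx^t$ on every item along the path that $\sigma^t$ takes on $\bx^t$. So $\by^t$ leads to the same leaf, and term $t$ of the sum is zero. Every other period contributes at most $1$ and discards a card counted by $M$. There are at most $M$ such periods. \qed

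\subsection{Analyzing the Optimistic Estimate}\label{sec:estimate}

We prove Lemma~\ref{lem:estimate}. By Theorem~\ref{thm:hoeffding} and a union bound over the subsets of $A_i$,
\[
\hD_{i,m}(B)-\calD_i(B)\le\epsilon_m\qquad\text{for all }B\subseteq A_i,
\]
except with probability $2^ke^{-2L}\le(nT)^{-2}$. Suppose this holds. Taking $B=\{b\in A_i:b\le a\}$ and using \eqref{eq:shift} gives $F_{\calE_{i,m}}(a)\le F_{\calD_i}(a)$ for all $a<\max A_i$, which is dominance. Maximizing over $B$ gives $\TV(\hD_{i,m},\calD_i)\le\epsilon_m$. The shift moves at most $\epsilon_m$ mass, so $\TV(\calD_i,\calE_{i,m})\le2\epsilon_m$. \qed

\subsection{Down-Monotone Problems, Maximization and Randomization}\label{sec:other}

Reversing the order of every $A_i$ exchanges up-monotonicity and down-monotonicity. So we may always assume that passing to a dominating distribution does not make the optimum worse.

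For maximization, Lemma~\ref{lem:deck}(b) gives \eqref{eq:split} with the terms of the sum negated. If $\bE^t$ dominates $\bD$ then $f(\sigma^t|\bE^t)\ge\alpha\,\OPT(\bE^t)\ge\alpha\,\OPT(\bD)$. Otherwise $\alpha\,\OPT(\bD)-f(\sigma^t|\bE^t)\le1$, because $\alpha\le1$. The sum is again at most $1$.

If $\ALG$ or its policy is randomized, draw the random bits for each period at its start, independently of the decks. Then $\sigma^t$ is a deterministic tree. Include the bits of earlier periods in the history. Lemma~\ref{lem:deck} holds with the same proof, and $\sigma^t$ is independent of $(\bx^t,\by^t)$ given the history. Thus \S\ref{sec:complete} needs the guarantee of $\ALG$ only on average over the new bits.

\section{Square-Root Dependence on the Number of Items}\label{sec:sqrt}

Here we prove Theorem~\ref{thm:sqrt}. Again let $f_{\max}=1$ and take an up-monotone minimization problem. We assume $k\ge2$, since otherwise $\bD$ is known.

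\paragraph{Reduction to coins.}
Let $A_i=\{a_1<\dots<a_s\}$. For each $j<s$, introduce an independent coin $(i,j)$ that shows $1$ with probability $p_{i,j}=\Pr[X_i>a_j\mid X_i\ge a_j]$, and $0$ otherwise. If $\Pr[X_i\ge a_j]=0$, set $p_{i,j}=0$. We can generate $X_i$ by flipping coins $(i,1),(i,2),\dots$ until one shows $0$. The value is $a_j$ if this happens at coin $(i,j)$, and $a_s$ if it never happens.

Seeing $X_i$ is the same as seeing these flips. Seeing $\min(X_i,a_j)$ is the same as seeing them with the process cut off before coin $(i,j)$. Under either type of feedback, a policy is therefore a decision tree on fewer than $nk$ coins, and the learner sees every flip.

Any vector $q$ of biases defines a product distribution in the same way, and we identify the two. Under $q$ we have $\Pr[X_i>a_j]=q_{i,1}\cdots q_{i,j}$. So $q$ dominates $p$ whenever $q\ge p$ in every coordinate.

\subsection{Sampling Algorithm}

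Let $h(p,q)$ be the Euclidean distance between $(\sqrt p,\sqrt{1-p})$ and $(\sqrt q,\sqrt{1-q})$, and let $\Lambda=\ln(2nkT^2)$. If coin $c$ has been flipped $m\ge1$ times with average $\hp_c$, set
\[
q_c=\max\{r\in[0,1]:h^2(\hp_c,r)\le\Lambda/m\}.
\]
If $m=0$, set $q_c=1$. In each period the learner plays $\ALG(q)$.

\begin{lemma}\label{lem:coins}
Let $w(0)=2$ and $w(m)=4\Lambda/m$ for $m\ge1$. In any period, with probability at least $1-1/T$, every coin $c$ satisfies $q_c\ge p_c$ and $h^2(p_c,q_c)\le w(m_c)$. Here $m_c$ counts the earlier flips of $c$.
\end{lemma}

\begin{proof}
The claim is trivial for coins with $m_c=0$. Generate the flips of each coin in advance, as with the fronts in \S\ref{sec:main}. Applying $\ln x\ge2(1-x^{-1/2})$ to both terms of $\kl$ gives $\kl(r,p)\ge h^2(r,p)$. By the two tails in Theorem~\ref{thm:hoeffding}, the average $\hp_c$ of the first $m$ flips has $h^2(\hp_c,p_c)>\Lambda/m$ with probability at most $2e^{-\Lambda}$. Except with probability $2nkTe^{-\Lambda}=1/T$, this happens for no $c$ and no $m\le T$. Then $q_c\ge p_c$ by the definition of $q_c$, and $h(p_c,q_c)\le2\sqrt{\Lambda/m_c}$ by the triangle inequality.
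\end{proof}

\subsection{Stability Lemma}

\begin{lemma}\label{lem:tree}
For any decision tree $\sigma$ on coins with leaf values in $[0,1]$, any bias vectors $p,q$ and any $\lambda\in(0,1]$,
\[
|f(\sigma|p)-f(\sigma|q)|\,\le\,\lambda+\frac2\lambda\,\E_p\Big[\sum_{c\text{ flipped by }\sigma}h^2(p_c,q_c)\Big].
\]
\end{lemma}

\begin{proof}
Let $V(v)\in[0,1]$ be the expected leaf value under $q$, starting from node $v$. Fix a node $v$ that flips coin $c$, and let $P$ and $Q$ be the laws of this flip under $p$ and $q$. Let $\xi(b)\in[-1,1]$ be the change in $V$ when the flip shows $b$, so that $\E_Q[\xi]=0$. With $d=\sqrt P-\sqrt Q$ we have $P-Q=2d\sqrt P-d^2$ and $\sum_bd(b)^2=h^2(p_c,q_c)$. By the AM--GM inequality,
\[
|\E_P[\xi]|=\Big|\sum_{b\in\{0,1\}}\big(2d(b)\sqrt{P(b)}-d(b)^2\big)\xi(b)\Big|
\,\le\,\lambda\,\E_P[\xi^2]+\Big(\frac1\lambda+1\Big)h^2(p_c,q_c).
\]
At this flip, the potential $V-\lambda V^2$ changes by $(1-2\lambda V(v))\xi-\lambda\xi^2$. Since $|1-2\lambda V(v)|\le1$, its expected change under $P$ is at most $\frac2\lambda h^2(p_c,q_c)$. The potential is at most $f(\sigma|q)$ at the root, and its mean at the leaf under $p$ is at least $f(\sigma|p)-\lambda$. Adding the changes along the path gives the bound on $f(\sigma|p)-f(\sigma|q)$. For the other sign, replace $f$ by $1-f$.
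\end{proof}

\subsection{Overall Regret}

Condition on the past at the start of a period. If the conclusion of Lemma~\ref{lem:coins} fails, the regret of the period is at most $1$, and such periods contribute at most $1$ in total expectation. If it holds, then $f(\sigma^t|q)\le\alpha\,\OPT(q)\le\alpha\,\OPT(p)$. By Lemma~\ref{lem:tree}, the regret of the period is then at most
\[
\lambda+\frac2\lambda\,\E_p\Big[\sum_{c\text{ flipped by }\sigma^t}w(m_c)\Big].
\]
Each flip of $c$ increases $m_c$ by one. So over all periods, the terms $w(m_c)$ of one coin add up to at most $2+4\Lambda(1+\ln T)\le6\Lambda^2$. Hence
\[
\Reg\,\le\,1+\lambda T+\frac{12nk\Lambda^2}{\lambda}.
\]
Take $\lambda=\Lambda\sqrt{12nk/T}$. If $\lambda\le1$, the right side is at most $8\Lambda\sqrt{nkT}$. If $\lambda>1$, then $\Reg\le T<\lambda T\le8\Lambda\sqrt{nkT}$. Down-monotone problems, maximization and randomization are handled as in \S\ref{sec:other}, since Lemma~\ref{lem:tree} is two-sided. This proves Theorem~\ref{thm:sqrt}. \qed

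\section{Conclusion}

The regret bound of \citet{AGNZ} follows from counting the disagreements between true and optimistic samples. The count uses one fact about policies: the outcome depends only on the values that are probed.

\paragraph{A coupling for the sharper bound.}
The count charges every disagreement separately, even when several fall in the same period. It would be interesting to know whether a joint coupling of the $n$ decks can give $\Ot(\sqrt{nkT})$ regret directly, without Lemma~\ref{lem:tree}.

\begin{thebibliography}{99}
\small

\bibitem[Agarwal et~al.(2023)]{AGNZ}
A.~Agarwal, R.~Ghuge, V.~Nagarajan, and Z.~Zhuo.
Semi-bandit learning for monotone stochastic optimization.
arXiv:2312.15427, first posted 2023. We refer to the revised, four-author version.

\bibitem[Agarwal et~al.(2024)]{AGN24}
A.~Agarwal, R.~Ghuge, and V.~Nagarajan.
Semi-bandit learning for monotone stochastic optimization.
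In \emph{FOCS}, pages 1260--1274, 2024.

\bibitem[Auer et~al.(2002)]{ACF02}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem[Azar et~al.(2017)]{AOM17}
M.~G. Azar, I.~Osband, and R.~Munos.
Minimax regret bounds for reinforcement learning.
In \emph{ICML}, 2017.

\bibitem[Butterworth(1972)]{Butterworth72}
R.~Butterworth.
Some reliability fault-testing models.
\emph{Operations Research}, 20(2):335--343, 1972.

\bibitem[Chen et~al.(2016)]{Chen16}
W.~Chen, W.~Hu, F.~Li, J.~Li, Y.~Liu, and P.~Lu.
Combinatorial multi-armed bandit with general reward functions.
In \emph{NeurIPS}, 2016.

\bibitem[Dean et~al.(2008)]{DGV08}
B.~C. Dean, M.~X. Goemans, and J.~Vondr\'ak.
Approximating the stochastic knapsack problem: The benefit of adaptivity.
\emph{Mathematics of Operations Research}, 33(4):945--964, 2008.

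\bibitem[Ganchev et~al.(2010)]{Ganchev10}
K.~Ganchev, Y.~Nevmyvaka, M.~Kearns, and J.~Wortman Vaughan.
Censored exploration and the dark pool problem.
\emph{Communications of the ACM}, 53(5), 2010.

\bibitem[Guo et~al.(2021)]{GHTZ21}
C.~Guo, Z.~Huang, Z.~G. Tang, and X.~Zhang.
Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem.
In \emph{COLT}, pages 2248--2288, 2021.

\bibitem[Harada et~al.(2026)]{HKS26}
T.~Harada, Y.~Kawase, and H.~Sumita.
Beyond monotonicity: Stochastic online optimization under semi-bandit feedback.
arXiv:2611.02739, 2026.

\bibitem[Hoeffding(1963)]{Hoeffding63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Hu and Ghuge(2026)]{HG26}
T.~Hu and R.~Ghuge.
Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback.
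arXiv:2610.17320, 2026.

\bibitem[Jayram(2009)]{Jayram09}
T.~S. Jayram.
Hellinger strikes back: A note on the multi-party information complexity of AND.
In \emph{APPROX--RANDOM}, 2009.

\bibitem[Kaplan and Meier(1958)]{KM58}
E.~L. Kaplan and P.~Meier.
Nonparametric estimation from incomplete observations.
\emph{Journal of the American Statistical Association}, 53:457--481, 1958.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem[Liu et~al.(2018)]{UCBoost18}
F.~Liu, S.~Wang, S.~Buccapatnam, and N.~Shroff.
UCBoost: A boosting approach to tame complexity and optimality for stochastic bandits.
In \emph{IJCAI}, 2018.

\bibitem[Liu et~al.(2025)]{Liu25}
J.~Liu, Z.~Chen, K.~Wang, H.~Luo, and L.~J. Ratliff.
Improved regret and contextual linear extension for Pandora's box and prophet inequality.
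In \emph{NeurIPS}, 2025. arXiv:2505.18828.

\bibitem[Wang and Chen(2017)]{WC17}
Q.~Wang and W.~Chen.
Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications.
In \emph{NeurIPS}, 2017.

\bibitem[Wang et~al.(2024)]{WCV24}
Y.~Wang, W.~Chen, and M.~Vojnovi\'c.
Combinatorial bandits for maximum value reward function under value-index feedback.
In \emph{ICLR}, 2024.

\bibitem[Weissman et~al.(2003)]{Weissman03}
T.~Weissman, E.~Ordentlich, G.~Seroussi, S.~Verd\'u, and M.~J. Weinberger.
Inequalities for the $L_1$ deviation of the empirical distribution.
Technical report, Hewlett-Packard Labs, 2003.

\bibitem[Zhuo and Nagarajan(2026)]{ZN26}
Z.~Zhuo and V.~Nagarajan.
Near-optimal regret for semi-bandit learning of monotone stochastic problems.
arXiv:2610.24446, 2026.

\end{thebibliography}

\end{document}
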